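# Hebbian Learning of Gabor Filters, with No Spurious Local Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local learning rules trained on natural images produce filters that resemble Gabor functions, and they do so from a random start. Convergence proofs for sparse coding do not explain this, because they assume that the data are generated from the filters to be learned. We study one neuron with a cubic Hebbian rule on *dead leaves* images, which consist of random occluding discs, seen through an isotropic frequency channel. In the limit of high resolution and wide aperture we classify the local optima of this nonconvex problem. Every local optimum whose response is not superpolynomially small is a global optimum, and is one explicit Gabor function, up to rotation and phase. As a consequence, an online, local and Hebbian rule reaches this Gabor function in polynomial time from random weights. The disc radii follow a law with the $r^{-3}$ tail used to model natural scenes, and in the limiting problem no other law makes this filter a fixed point.

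## 1 Introduction

*Sparse coding* looks for a set of filters, few of which respond strongly to any one input. Olshausen and Field (1996) trained such filters on natural image patches, starting from random weights. The filters came out localized, oriented and bandpass, like the simple cells of the visual cortex. The standard description of those cells is a *Gabor function*, a plane wave under a Gaussian envelope (Marčelja, 1980; Daugman, 1985).

The experiment poses two puzzles. Why does a local rule solve a nonconvex problem from a random start? And why is this the solution? Arora, Ge, Ma and Moitra (2015) took up the first. They proved that an online, local and Hebbian rule approximately recovers a planted incoherent dictionary once a separate procedure has brought it close, and they left random initialization open. A planted model cannot address the second puzzle, since there the answer is part of the assumption.

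**Planted Filters vs Emergent Filters.** We answer both questions for a single neuron, in an image model that contains no dictionary. Empirically one neuron already shows the phenomenon (Brito and Gerstner, 2016). With one filter $w$ and input $b$, the Olshausen–Field rule is $\Delta w\propto\phi(\langle w,b\rangle)\,b$ followed by normalization, where $\phi$ depends on the sparsity penalty. We take $\phi(y)=y^3$. This is the leading term for a large multiple of the penalty $|x|^{4/3}$, and it is the classical kurtosis rule (Hyvärinen and Oja, 1998).

### 1.1 Recent Work

Landscapes without spurious optima are known for orthogonal tensors (Ge et al., 2015), complete dictionaries (Sun, Qu and Wright, 2015) and mildly overcomplete incoherent ones (Qu et al., 2019). In each case the optima are finitely many planted vectors.

For image-like data, Ingrosso and Goldt (2022) linked localization to non-Gaussian statistics, and Lufkin, Saxe and Grant (2024) derived effective early-time dynamics for one-dimensional inputs. Candès and Donoho (2004) showed that curvelets approximate curved edges almost optimally, and the length of our filter obeys their parabolic scaling. These works do not classify the local optima of a learning rule.

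Our limiting problem is related to inequalities whose *global* extremizers are Gaussian (Lieb, 1990; Bennett et al., 2009; Carneiro, 2009). Wayne and Zharnitsky (2017) and Gonçalves and Negro (2020) study critical points and second variations of such functionals, using the lens transform and Hermite expansions that we also use. We need to exclude *all* other local maxima, including those far from a Gaussian and those of tiny value. Second-variation arguments for other quartic forms appear in Gérard, Germain and Thomann (2019) and Yaghubi Rad et al. (2026).

### 1.2 Model, Notation and Results

There are three parameters: an aperture radius $R$, a cutoff $\tau$ on object sizes, and a resolution $\lambda$. Put $\kappa=R^{-2}$ and
$$\omega_*(t)=(1+t^2)^{-1/2},\qquad \omega(t)=\omega_*(t)\,\mathbf 1[\tau\le |t|\le 1/\tau].$$
We write $m(D)$ for the Fourier multiplier with symbol $m(\xi)$.

**Our Model.**

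1. *Leaves.* Discs with center $z\in\mathbb R^2$, radius $\lambda t$ and depth $h>0$ form a Poisson process of intensity $d\mu\,dh$, where $d\mu=t^{-2}\omega(t)\,dt\,dz$ on $t>0$. Their colors are i.i.d., nonconstant and in $[-1,1]$.
2. *Occlusion.* $I(x)$ is the color of the disc of least depth that contains $x$.
3. *Retina.* The neuron sees $b=W\cdot|D|^{3/2}\chi(D)I$, where
$$W(x)=e^{-\kappa|x|^2/2},\qquad \chi(\xi)=e^{-(|\xi|-\lambda)^2/2}\chi_0(|\xi|/\lambda).$$
Here $\chi_0$ is a smooth cutoff supported in $[1/2,2]$ and equal to $1$ near $1$.

Items 1 and 2 are Matheron's dead leaves model. Between the cutoffs, the density of large radii decays like $r^{-3}$, the scale-invariant law of Lee, Mumford and Huang (2001). In item 3, $|D|^{3/2}$ whitens the edges, $\chi$ selects a band of frequencies and $W$ selects a patch. Every ingredient is rotation invariant.

A neuron is a real unit vector $w\in L^2(\mathbb R^2)$. Its response is $y_w=\langle w,b\rangle$, and the Hebbian rule ascends $G(w)=\mathbf E\,y_w^4$. The maximum of $G$ turns out to be of order $1$ as $\lambda\to\infty$.

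**Definition.** Let $w$ be a unit vector with $G(w)>0$, and put $[v]=\|v\|+(G(v)/G(w))^{1/4}$. We call $w$ *$\delta$-stable against $v$* if
$$\big|\,\mathbf E[y_w^3y_v]/G(w)-\langle w,v\rangle\big|\le\delta[v],\tag{S1}$$
$$3\,\mathbf E[y_w^2y_v^2]/G(w)\le\|v\|^2+2\langle w,v\rangle^2+\delta[v]^2.\tag{S2}$$
We call it *$\delta$-stable* if this holds for every $v$.

For $\delta=0$ these are the first- and second-order conditions on the sphere, so every local maximum is $0$-stable.

**Main Theorems.** Let $\mathcal G$ be the set of all rotations of the Gabor functions
$$\exp\!\big(-x_1^2/4-x_2^2/2\big)\cos(\lambda x_1+\varphi),\qquad\varphi\in\mathbb R,$$
normalized in $L^2$. In Sections 3–6 we prove:

**Theorem 1.** *There are absolute constants $C,R_0$ such that the following holds for all $R\ge R_0$, $\tau\le\tau_0(R)$ and $A\ge1$, once $\lambda$ is large enough. If $w$ is $\lambda^{-A-8}$-stable and $G(w)\ge\lambda^{-A}$, then*
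$$\operatorname{dist}(w,\mathcal G)\le C/\sqrt R\qquad\text{and}\qquad G(w)\ge(1-C/R)\max G .$$

An edge seen through the aperture is a curved ribbon of length about $R$. The filter has length about $1$, however wide the aperture is, so it is not a copy of an input.

For the algorithm, the neuron has one synapse for each pixel value $\lambda^{-1}b(j/\lambda)$, where $j\in\mathbb Z^2$ and $|j|\le\lambda\log\lambda$. We identify a weight vector with a function through the orthonormal sinc basis of this grid.

> **Algorithm 1 (Hebbian rule).** In each step draw $q$ fresh samples and a standard Gaussian vector $\xi$, and set
> $$w\leftarrow\operatorname{normalize}\Big(w+\frac{\eta}{q}\sum_{i=1}^q\langle w,b^{(i)}\rangle^3\,b^{(i)}+\sigma\xi\Big).$$

In Section 7 we prove:

**Theorem 2.** *In the setting of Theorem 1, one can choose $1/\eta,1/\sigma,q,T\le\lambda^{O(A)}$ with the following property. From any start with $G(w^0)\ge2\lambda^{-A}$, the iterate at a uniformly random time $s<T$ satisfies both conclusions of Theorem 1 with probability at least $1-1/\lambda$. A uniformly random start qualifies, with $A=9$, with probability $1-O(1/\lambda)$.*

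Two of our conclusions hold for any bounded, nonzero $\omega$ with compact support away from $0$: a stable neuron has a single orientation, and it has a Gabor profile across its stripes (Proposition 8). The Gaussian profile *along* the stripes singles out the size law. That profile is governed by the functional in the next theorem.

**Theorem 3.** *Let $\tilde\omega\in L^2(\mathbb R)$ be nonnegative and nonzero. The Gaussian $\pi^{-1/4}e^{-x^2/2}$ is a critical point of $\iint\tilde\omega(t)|e^{it\partial_x^2/2}g|^4\,dx\,dt$ on the unit sphere of $L^2(\mathbb R;\mathbb C)$ if and only if $\tilde\omega$ is a multiple of $\omega_*$.*

## 2 Our Framework, and an Overview

We never follow a trajectory through the landscape. Instead we test a stable point against transformed copies of itself, and each test removes one kind of freedom.

- *Mixtures of small translations.* Edges of different directions rarely meet in a patch, so orientations compete and only one survives (Section 4). The response to a disc then solves a Schrödinger equation in which the radius plays the role of time.
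- *Position and frequency across the edge.* Stability forces equality in the uncertainty principle (Section 5).
- *The annihilation operator along the edge.* For our size law the objective is diagonal in a two-particle Hermite basis. A positivity property of this basis makes every profile far from the Gaussian unstable (Section 6).

The neuron may be nearly silent, so all errors must be small relative to its own response. This is the purpose of $[v]$. Hölder's inequality gives the following fact.

**(P)** If $w$ is $\delta$-stable against $v$ and $[w-w']\le\delta\le1/10$, then $w'/\|w'\|$ is $O(\delta)$-stable against $v$, and its value is $(1+O(\delta))G(w)$.

The definition of stability makes sense for any real-linear map $v\mapsto y_v$ into an $L^4$ space. For a complex-linear map $v\mapsto U_v$, we apply it to $\operatorname{Re}(e^{i\vartheta}U_v)$ with $\vartheta$ uniform, using the inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. With $U=U_w$ and $F=\int|U|^4$, the moment ratios in (S1) and (S2) become
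$$\frac1F\operatorname{Re}\int|U|^2\bar UU_v\qquad\text{and}\qquad\frac1F\int\big(2|U|^2|U_v|^2+\operatorname{Re}\bar U^2U_v^2\big).$$
Averaging (S2) over $v$ and $iv$ gives
$$2\int|U|^2|U_v|^2\le F\big(\|v\|^2+|\langle w,v\rangle|^2+\delta[v]^2\big).\tag{S3}$$

**Conventions.** Let $K=\lambda^\gamma$ and $\ell=\lambda^{\gamma^2}$, where $\gamma$ is a small absolute constant. The exponents in $\ell^{O(1)}$ and $K^{O(1)}$ are absolute. Thus $\ell^{O(1)}/K\to0$ and $K^{O(1)}\le\lambda^{1/1000}$ wherever these terms occur. Until Section 6, other constants may depend on $R,\tau,A,\gamma$ and the color law.

A quantity is *negligible* if it is $O(\lambda^{-n})$ for every $n$. For functions we require this in every Schwartz seminorm on the region in question. We omit negligible additive terms, which is harmless because $G(w)\ge\lambda^{-A}$. The retina's convolution kernel has $L^1$ norm $O(\lambda^2)$, so $\|b\|\le\lambda^3$ always.

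## 3 The Response to an Edge

For weights with $\|w\|\le\lambda^{O(1)}$, put $f=\chi(D)(Ww)$, so that $y_w=\langle|D|^{3/2}f,I\rangle$. This $f$ is *tame*. By this we mean that $f$ is real, $\hat f$ is supported in $\lambda/2\le|\xi|\le2\lambda$, and
$$|\partial^\alpha\hat f(\xi)|\le C_{\alpha,n}\lambda^{O(1)}(1+||\xi|-\lambda|)^{-n},$$
with an exponent of $\lambda$ independent of $\alpha$ and $n$. A tame $f$ is negligible for $|x|\ge\ell/2$, and $\hat f$ is negligible for $||\xi|-\lambda|\ge\ell$. Its response to one disc is
$$u_f(z,t)=\lambda^{-1/2}\int_{|x-z|\le\lambda t}|D|^{3/2}f\,dx .$$

Take $\lceil\lambda\rceil$ equally spaced lines through the origin. Let $\psi_j$ be a smooth, even, angular partition of unity, with $\psi_j$ supported within angle $O(1/\lambda)$ of line $j$. The pieces $f_j=\psi_j(D)f$ are tame. Let $d_j(z)$ be $\lambda$ times the angle between $z$ and line $j$.

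A disc *cuts* the ball $\mathcal B=B(0,\ell)$ if its boundary meets $\mathcal B$. Let $Z_j$ be the set of cutting discs with $d_j(z)\le C\ell$, for a large constant $C$. Then $\mu(Z_j)=O(\ell^2)$, and each disc lies in $O(\ell)$ of these sets.

**Lemma 4.** *For tame $f$:*

*(a) $|u_{f_j}|\le\ell^{O(1)}\|f_j\|$, and $u_{f_j}$ is negligible outside $Z_j$.*

*(b) $\|f_j\|\le\ell^{O(1)}\|u_f\|_{L^4(Z_j,\mu)}$.*

*(c) There is $c_\lambda\asymp1$ such that any weights $w^1,\dots,w^4$, with associated functions $f^1,\dots,f^4$, satisfy*
$$\mathbf E\prod_i y_{w^i}=c_\lambda\int\prod_iu_{f^i}\,d\mu+O\Big(\ell^{O(1)}\lambda^{-1}\prod_i\|u_{f^i}\|_4\Big).$$

**Proof.** (a) Write $|D|^{3/2}f=\operatorname{div}\mathbf f$, where $\hat{\mathbf f}=-i\xi|\xi|^{-1/2}\hat f$. Let $\zeta$ be a smooth cutoff supported in $\mathcal B$ and equal to $1$ on $B(0,\ell/2)$. Then $\lambda^{1/2}u_f$ is the flux of $\zeta\mathbf f$ through the circle.

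Parametrize the circle by arclength, with normal $\mathbf n$, and let $\xi\in\operatorname{supp}\hat f_j$. The integral $\int\zeta e^{i\xi\cdot x}\mathbf n\,ds$ over any arc is $O(\ell)$. If $d_j(z)\ge C\ell$, then inside $\mathcal B$ the phase has first derivative of size $\gtrsim d_j(z)$ and higher derivatives $O(1)$. Integration by parts then shows that the integral is negligible over the whole circle, and is $O(1/d_j(z))$ over any arc. Since $\|\hat f_j\|_1\lesssim\ell^{1/2}\|f_j\|$, we obtain (a). We also obtain
$$|\text{flux of }\zeta\mathbf f\text{ through any arc}|\le\lambda^{1/2}\ell^{O(1)}\sum_j\frac{\|f_j\|}{1+d_j(z)}.\tag{1}$$

(b) The map $f\mapsto u_f(\cdot,t)$ is the multiplier
$$2\pi t(\lambda|\xi|)^{1/2}J_1(\lambda t|\xi|)=\sqrt{8\pi t}\,\cos(\lambda t|\xi|-3\pi/4)+o(1).$$
By the Riemann–Lebesgue lemma, the integral of its square against $t^{-2}\omega\,dt$ is bounded below on the support of $\hat f$. With $g=\psi_j(D)f_j$, Plancherel's theorem and (a) give
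$$\|f_j\|^2\lesssim\int u_fu_g\,d\mu\le\ell^{O(1)}\|f_j\|\,\|u_f\|_{L^4(Z_j)} .$$

(c) The discs that meet $\mathcal B$ have total measure $\mu_0\asymp\lambda^2$. Listed by depth they are i.i.d. Each one either covers $\mathcal B$ or, with probability $p\asymp\ell/\lambda$, cuts it. The number $n$ of cutting discs above the first covering disc has law $(1-p)p^n$.

If $n=0$ the response is negligible. If $n=1$ it is $\lambda^{1/2}u_f$ times an independent difference $\Delta$ of two colors. This gives the main term, with $c_\lambda=(1-p)\lambda^2\mathbf E[\Delta^4]/\mu_0$.

In general $I$ is piecewise constant on $\mathcal B$, with bounded jumps along $O(n^2)$ arcs. The direction of each center is uniform, and $\sum_j(1+d_j)^{-1}=O(\log\lambda)$. So (1) and Hölder's inequality give
$$\mathbf E[y_w^4\mid n]\le n^{O(1)}\ell^{O(1)}\lambda\sum_j\|f_j\|^4 .$$
Summing against $p^n$ and using (b), we get $\mathbf E[y_w^4\mathbf 1_{n\ge2}]\le\ell^{O(1)}\lambda^{-1}\|u_f\|_4^4$. Hölder's inequality extends this to four different weights. ∎

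## 4 A Stable Neuron Has One Orientation

From now on $w$ satisfies the hypotheses of Theorem 1.

We first regularize it. By (S1) and the bound $[v]\le2\lambda^{3+A/4}\|v\|$, the function $\tilde w=\mathbf E[y_w^3b]/G(w)$ satisfies $[w-\tilde w]=O(\lambda^{-2})$. Now $\tilde w$ is the retinal image of a function bounded by $\lambda^{O(1)}$. So it is negligible for $|x|\ge\ell/2$, and its Fourier transform is negligible for $||\xi|-\lambda|\ge\ell$. Replace $w$ by the normalization of $\zeta\tilde w$. By (P), the new $w$ is $\lambda^{-1}$-stable. It is smooth, is supported in $\mathcal B$, and has the same frequency localization.

Let $u=u_f$ be its response to a disc. Sample a disc with density proportional to $u^4d\mu$, and let $\nu$ be the law of $\lambda z/|z|$. Thus $\nu$ records the edge directions that drive the neuron.

Call an even function $m\ge1$ *slow* if $|\partial^\alpha m|\le C_\alpha K^{-|\alpha|}m$ for all $\alpha$, and $m(D)$ is convolution with a signed measure of total variation $\lambda^{O(1)}$ supported in $B(0,C/K)$. Squares of slow functions are slow. Our test vector is
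$$w_m=W^{-1}m(D)(Ww),$$
whose associated tame function is exactly $m(D)f$.

**Lemma 5.** *Uniformly over slow $m\le\lambda^{1/4}$,*
$$\|w_m\|^2=(1+o(1))\,\nu(m^2)\qquad\text{and}\qquad\nu(m^2)\le(1+o(1))\,\nu(m)^2 .$$

**Proof.** Expand $W(x-h)/W(x)=e^{\kappa(h\cdot x-|h|^2/2)}$ in powers of $h$. For every $n$ this gives
$$w_m=m(D)w+\sum_{0<|\alpha|<n}p_\alpha(x)\,(\partial^\alpha m)(D)w+O\big(\lambda^{O(1)}(\ell/K)^n\big).\tag{2}$$
Here $p_\alpha$ is a polynomial of degree $|\alpha|$, and all terms are supported in $B(0,2\ell)$. The error bound holds in any fixed Sobolev norm. Hence $\|w_m\|=(1+o(1))\|m(D)w\|$.

Leibniz's rule gives $\|m(D)(\bar p_\alpha w)\|\lesssim\ell^{|\alpha|}\|m(D)w\|$. So (2), applied to $m^2$, yields
$$\langle w,w_{m^2}\rangle=(1+o(1))\|m(D)w\|^2=(1+o(1))\|w_m\|^2.\tag{3}$$

Next put $\bar m(z)=m(\lambda z/|z|)$ and $E=\sum_j\|f_j\|\mathbf 1_{Z_j}$. Over distances $O(\ell)$ the function $m$ changes by a factor $1+O(\ell/K)$. Parts (a) and (b) of Lemma 4 therefore give
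$$|u|\le\ell^{O(1)}E,\qquad|u_{m(D)f}-\bar mu|\le\frac{\ell^{O(1)}}K\,\bar mE,\qquad\int\bar mE^4d\mu\le\ell^{O(1)}\int\bar mu^4d\mu.\tag{4}$$
The same holds for $m^2$. Combining these with Lemma 4(c), we have, up to factors $1+o(1)$,
$$\frac{\mathbf E[y_w^3y_{w_m}]}{G(w)}=\nu(m),\qquad\frac{\mathbf E[y_w^3y_{w_{m^2}}]}{G(w)}=\frac{\mathbf E[y_w^2y_{w_m}^2]}{G(w)}=\nu(m^2).$$
Both $[w_m]^2$ and $[w_{m^2}]$ are at most $\ell^{O(1)}\lambda^{1/2}$, so the errors in (S1) and (S2) are $o(1)$. Now (S1) and (3) give the first claim. Then (S2) reads $3\nu(m^2)\le(1+o(1))(\nu(m^2)+2\nu(m)^2)$, which is the second. ∎

Call a complex function $v$ with $\|v\|\le\lambda^{O(1)}$ *localized* if $v$ and $\hat v$ are negligible outside $B(0,K^{O(1)})$. For such functions, Bernstein's and Hölder's inequalities show that the $L^2$, $L^4$ and $L^\infty$ norms agree up to $K^{O(1)}$. Applying $x_i$ or $\partial_i$ costs a factor $K^{O(1)}$. The map
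$$\mathcal Ev=\sqrt2\operatorname{Re}(e^{i\lambda x_1}v)$$
is an isometry on localized functions, up to negligible error.

**Lemma 6.** *After a rotation, $[w-\mathcal EV]\le\ell^{O(1)}\lambda^{-1/8}$ for some localized unit vector $V$.*

**Proof.** Apply Lemma 5 to $m=2+\cos(h\cdot\xi)$ with $|h|\le1/K$. For independent $\xi,\xi'\sim\nu$, it gives
$$\mathbf E(\cos h\cdot\xi-\cos h\cdot\xi')^2=o(1).$$
Average over $h$ in that disc, and let $k(\xi)$ be the average of $\cos h\cdot\xi$. The integrand becomes $1-k(\xi-\xi')-k(\xi+\xi')+o(1)$. One of $|\xi\pm\xi'|$ is at least $\lambda$, so this is bounded below by a positive constant unless the other is at most $K$. Hence, after a rotation, $\nu(|\xi_2|\le K)=1-o(1)$.

We sharpen this with a growing weight, as in Agmon's method. Let $n=\lceil1/\gamma\rceil$ and $m_0(s)=\min\{(1+|s|)^n,\lambda^{1/4}\}$. Let $\beta$ be an even Schwartz probability density whose Fourier transform has compact support. Put
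$$m(\xi)=(m_0*\beta)(\xi_2/K).$$
Since $m_0(s+s')\le m_0(s)(1+|s'|)^n$, this $m$ is slow, and it is $O(1)$ where $|\xi_2|\le K$. By Cauchy–Schwarz, $\nu(m)\le O(1)+o(1)\nu(m^2)^{1/2}$. Lemma 5 now gives $\nu(m^2)=O(1)$ and $\|w_m\|=O(1)$. By Lemma 4(c) and (4),
$$G(w_m)\le\ell^{O(1)}\int\bar m^4E^4d\mu\le\ell^{O(1)}\lambda^{1/2}G(w).$$
So $w'=w-\lambda^{-1/4}w_m$ satisfies $[w-w']\le\ell^{O(1)}\lambda^{-1/8}$.

The multiplier $1-\lambda^{-1/4}m$ and its derivatives are negligible for $|\xi_2|\ge K^2$. By (2), $\hat w'$ is therefore negligible outside the two discs $|\xi\mp\lambda e_1|\le2K^2$. Thus $w'/\|w'\|=\mathcal EV$ with $V$ localized. ∎

Let $S_t=e^{it\partial_2^2/2}$, and define
$$\phi_v=e^{\partial_1^2/2}(Wv),\qquad U_v(x,t)=S_t\phi_v(x).$$
Functions of $(x,t)$ will be integrated against $\omega(t)\,dx\,dt$, over $t$ of both signs. If $v$ is localized, so is $S_t\phi_v$ for $|t|\le1/\tau$. Hence $\|U_v\|_4$ and $\|\phi_v\|$ agree up to $K^{O(1)}$.

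**Lemma 7.** *For localized $v$, $G(\mathcal Ev)=(6\pi^2+o(1))\,c_\lambda\int|U_v|^4$. Moreover, for the map $v\mapsto U_v$, the vector $V$ is $\lambda^{-1/9}$-stable against every localized $v$.*

**Proof.** For $\xi=\lambda e_1+\xi'$ with $|\xi'|\le K^{O(1)}$, we have
$$-i\xi|\xi|^{-1/2}\chi(\xi)=-i\lambda^{1/2}e^{-\xi_1'^2/2}\big(e_1+O(K^{O(1)}/\lambda)\big).$$
By Lemma 4(a), the only discs that matter have centers $(s+\lambda t,z_2)$ with $|s|,|z_2|\le K^{O(1)}$, where $t$ now carries a sign. Near the origin such a circle is
$$x_1=s+\frac{(x_2-z_2)^2}{2\lambda t}+O(K^{O(1)}\lambda^{-3}).$$
Computing the flux, the response of $\mathcal Ev$ to this disc is
$$\pm\sqrt2\operatorname{Re}\Big(ie^{i\lambda s}\int e^{i(x_2-z_2)^2/2t}\phi_v(s,x_2)\,dx_2\Big)+O(K^{O(1)}\lambda^{-1}\|\phi_v\|).$$
The integral equals $(2\pi it)^{1/2}U_v(s,z_2,t)$.

In a product of four responses, the factor $t^2$ cancels the $t^{-2}$ in $\mu$. The terms that oscillate in $s$ have negligible integral, so $\lambda s$ acts as a uniform phase $\vartheta$. With Lemma 4(c) we get
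$$\mathbf E\prod_iy_{\mathcal Ev^i}=16\pi^2c_\lambda\,\mathbf E_\vartheta\int\prod_i\operatorname{Re}(e^{i\vartheta}U_{v^i})+O\Big(K^{O(1)}\lambda^{-1}\prod_i\|U_{v^i}\|_4\Big).$$
The first claim is the diagonal case. The second follows from this formula, Lemma 6 and (P). ∎

## 5 A Stable Neuron Has Minimal Uncertainty

Let $c_1$ be the positive root of $c_1^2=c_1/2+\kappa(1+\kappa)$, so that $c_1=\frac12+O(\kappa)$. Let $\Phi(x_1)$ be the normalization of $e^{-c_1x_1^2/2}$.

**Proposition 8.** *There is a localized unit vector $v_0(x_2)$ with $[V-\Phi\otimes v_0]\le\lambda^{-1/100}$.*

**Proof.** Write $x,\partial$ for $x_1,\partial_1$. Put $U=U_V$ and $\langle\mathcal D\rangle=\operatorname{Re}\langle V,\mathcal DV\rangle$. The operators
$$\mathcal P=\partial-\kappa x,\qquad\mathcal X=(1+\kappa)x-\partial$$
satisfy $U_{\mathcal Pv}=\partial U_v$, $\;U_{\mathcal Xv}=xU_v$ and $[\mathcal P,\mathcal X]=1$. A product of at most two of them, applied to $V$, has $[\cdot]\le K^{O(1)}$. For these tests the stability errors are at most $\epsilon=\lambda^{-1/10}$. Let $X=\|xV\|^2$ and $Z=\|\partial V\|^2$.

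*First-order tests.* Since $\operatorname{Re}\int|U|^2\bar U\partial U=0$, (S1) gives $\langle\mathcal P\rangle=O(\epsilon)$. Hence $\langle x\rangle$ and $\langle\mathcal X\rangle$ are $O(\epsilon)$. Since $\operatorname{Re}\int|U|^2\bar Ux\partial U=-F/4$, we also get $\langle\mathcal{XP}\rangle=-\frac14+O(\epsilon)$. Expanded, this says
$$Z=\kappa(1+\kappa)X+\tfrac14+O(\epsilon).\tag{5}$$

*Second-order test.* Let $c_2=(c_1+\kappa)/(1+c_1+\kappa)$, and take
$$v=(\mathcal P+c_2\mathcal X)V=(1-c_2)(\partial+c_1x)V.$$
Then $U_v=(\partial+c_2x)U$. Integration by parts gives
$$\int\big(2|U|^2|U_v|^2+\operatorname{Re}\bar U^2U_v^2\big)=-\operatorname{Re}\int|U|^2\bar U\partial^2U-\tfrac32c_2F+3c_2^2\int x^2|U|^4 .$$
So (S1) and (S2) imply
$$\Theta:=-\langle\mathcal P^2\rangle-\tfrac32c_2+3c_2^2\langle\mathcal X^2\rangle-\|v\|^2\le O(\epsilon).$$
The terms of $\Theta$ are
$$-\langle\mathcal P^2\rangle=Z-\kappa^2X,\qquad\langle\mathcal X^2\rangle=(1+\kappa)^2X-Z,\qquad\|v\|^2=(1-c_2)^2(Z+c_1^2X-c_1).$$
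Along the line (5), $\Theta$ is an affine function of $X$. Its slope is $2/9$ at $\kappa=0$, and so is positive for $R\ge R_0$.

The Gaussian $\Phi$ has $(X,Z)=(1/2c_1,\,c_1/2)$, which lies on this line. It satisfies $\mathcal P\Phi=-c_2\mathcal X\Phi$. So for $\Phi$, the identities $\langle\mathcal{XP}\rangle=-\frac14$ and $\langle\mathcal{PX}\rangle=\frac34$ give $\langle\mathcal X^2\rangle=1/4c_2$ and $\langle\mathcal P^2\rangle=-3c_2/4$. Hence $\Theta=0$ at this point.

It follows that $X\le1/2c_1+O(\epsilon)$. Along the line, $\|v\|^2$ is also increasing in $X$ and vanishes at the same point. Therefore $\|v\|^2=O(\epsilon)$, which is near equality in the uncertainty principle.

Write $V=\Phi\otimes v_0+V^\perp$, with $V^\perp$ orthogonal to $\Phi$ for each $x_2$. The spectral gap of the harmonic oscillator gives $\|V^\perp\|=O(\sqrt\epsilon)$.

*The response of $V^\perp$ is also small.* By (S3), $\|UU_v\|_2^2=O(\epsilon F)$. Hence
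$$\int|U_v|^4=\int U\,(-\partial+c_2x)(|U_v|^2\bar U_v)\lesssim\|UU_v\|_2\|U_v\|_4\big(\|\partial U_v\|_4+\|xU_v\|_4\big)\le K^{O(1)}\sqrt\epsilon\,F.$$
Thus $\phi_v=(\partial+c_2x)\phi_{V^\perp}$ has norm at most $K^{O(1)}\epsilon^{1/8}\|\phi_V\|$. By the spectral gap again,
$$\phi_{V^\perp}=e^{-c_2x^2/2}g(x_2)+r,\qquad\|r\|\lesssim\|\phi_v\|.$$
Since $0<c_1-\kappa<1$, we can write $\Phi=e^{-\kappa x^2/2}e^{\partial^2/2}\Phi'$ for a positive Gaussian $\Phi'\in L^2$. So $\phi_{V^\perp}$ is orthogonal to $\Phi'$ for each $x_2$, which forces $\|g\|\lesssim\|r\|$. Therefore $[V^\perp]\le K^{O(1)}\lambda^{-1/80}$. Normalizing $v_0$ finishes the proof. ∎

## 6 The Profile Along the Edge

We now work in one variable $x=x_2$. In this section $c$ and $C$ denote absolute constants.

Let $h_n$ be the Hermite functions, and let $a=(x+\partial)/\sqrt2$, so that $a^*ah_n=nh_n$. We use the standard lens formula
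$$S_th_n(x)=(1+t^2)^{-1/4}\,e^{-i(n+\frac12)\arctan t}\,e^{itx^2/2(1+t^2)}\,h_n\big(x/\sqrt{1+t^2}\big).\tag{6}$$
We write $\int_*$ for integration against $\omega_*(t)\,dx\,dt$.

### 6.1 A Two-Particle Formula

The functions $e_{jn}(x,x')=h_j\big(\frac{x+x'}{\sqrt2}\big)h_n\big(\frac{x-x'}{\sqrt2}\big)$ form an orthonormal basis of $L^2(\mathbb R^2)$. The operators $a_\pm=(a\otimes1\pm1\otimes a)/\sqrt2$ lower $j$ and $n$ respectively.

Let $s=\cos\theta$, with $\theta$ uniform in $[0,\pi/2]$. Define $Qe_{jn}=Q_ne_{jn}$, where $Q_n=\sqrt{\pi/2}\;\mathbf E s^n$ for even $n$ and $Q_n=0$ for odd $n$.

**Lemma 9.** *(a) $\int_*\overline{Sg_1Sg_2}\,Sg_3Sg_4=\langle g_1\otimes g_2,\,Q(g_3\otimes g_4)\rangle$. In particular $\int_*|Sg|^4\le Q_0\|g\|^4$.*

*(b) For a Schwartz function $f$, put $p_{jn}=|\langle e_{jn},f\otimes f\rangle|^2$, which vanishes for odd $n$. Then for $0<s<1$,*
$$\sum_{j,n}p_{jn}\big(js^n-ns^{n-1}\big)\ge0 .$$

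**Proof.** (a) Write $g_1\otimes g_2=\sum_n\Psi_n\big(\frac{x+x'}{\sqrt2}\big)h_n\big(\frac{x-x'}{\sqrt2}\big)$. The flow $S_t\otimes S_t$ commutes with rotations. Setting $x'=x$ and using (6),
$$(S_tg_1\cdot S_tg_2)(x)=(1+t^2)^{-1/4}\sum_nh_n(0)\,e^{-i(n+\frac12)\arctan t}\,(S_t\Psi_n)(\sqrt2x).$$
Only even $n$ occur. Integrate in $x$ using unitarity, and then in $\theta=\arctan t$, noting that $\omega_*(t)(1+t^2)^{-1/2}dt=d\theta$. Distinct even $n$ are orthogonal on $(-\pi/2,\pi/2)$. The diagonal coefficient is
$$\tfrac{\pi}{\sqrt2}h_n(0)^2=\sqrt{\pi/2}\,\tbinom n{n/2}2^{-n}=Q_n.$$

(b) Let $D_z=e^{za^*-\bar za}$. We use the Weyl expansion (Cahill and Glauber, 1969)
$$s^{a^*a}=\frac1{\pi(1-s)}\int_{\mathbb C}e^{-\frac{1+s}{2(1-s)}|z|^2}D_z\,d^2z .$$
Applied to $a_-$, it writes $s^{a_-^*a_-}$ as a positive mixture of the operators $D_z\otimes D_z^*$. For each of these,
$$\langle af\otimes f,\,(D_z\otimes D_z^*)(f\otimes af)\rangle=|\langle af,D_zf\rangle|^2\ge0.$$
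With $\Psi=f\otimes f$, it follows that
$$\big\langle(a_++a_-)\Psi,\;s^{a_-^*a_-}(a_+-a_-)\Psi\big\rangle\ge0.$$
The cross terms vanish by parity in $n$, and the remaining terms are the stated sum. ∎

### 6.2 An A Priori Bound

Redefine $f=e^{-\kappa x^2/2}v_0$, $\;u=S_tf$ and $F=\int|u|^4$. Let $\langle g,g'\rangle_\kappa=\int e^{\kappa x^2}\bar gg'$, so that $\|f\|_\kappa=1$.

Test $\Phi\otimes v_0$ against $\Phi\otimes e^{\kappa x^2/2}g$. The integrals in $x_1$ cancel. By Proposition 8 and (P), $f$ is $\delta$-stable for the map $g\mapsto Sg$ and the norm $\|\cdot\|_\kappa$, with $\delta=O(\lambda^{-1/100})$. We use two kinds of tests:

- polynomials of degree at most two in $x,\partial$, applied to $f$, for which the errors are $o(1)$;
- the packets $g_p=e^{ipx}h_0$ with $|p|\le K^{O(1)}$.

By Galilean invariance, multiplying all functions by $e^{-ip_0x}$ preserves these conditions. Choose $p_0$, with $|p_0|\le K^{O(1)}$, so that afterwards $\operatorname{Im}\langle f,f'\rangle_\kappa=0$. The real part is $-\kappa\langle f,xf\rangle_\kappa$, and it is $o(1)$ by (S1). Thus
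$$\langle f,f'\rangle_\kappa=o(1),\qquad\langle f,af\rangle_\kappa=o(1).\tag{7}$$

**Lemma 10.** *If $\tau$ is below an absolute constant, then $\|xf\|$, $\|f'\|$ and $1/F$ are bounded in terms of $R$ alone.*

**Proof.** Put
$$N=\|f\|\le1,\qquad\Lambda=\|f'\|/N,\qquad Y^2=1+\|x^2f\|/N,\qquad\Sigma=Y+\Lambda\le K^{O(1)}.$$
Since $\int_{x^2>r}|f|^2\le e^{-\kappa r}$, we have $Y^2\le CR^2\log(2/N)$.

*A lower bound on $F$.* We have $\|xS_tf\|\le N(Y+|t|\Lambda)$. So for $Y/\Sigma\le t\le2$, three quarters of the mass of $|S_tf|^2$ lies in $|x|\le4t\Sigma$.

The function $|S_tg_p|^2$ is a Gaussian density with mean $tp$ and variance $(1+t^2)/2$. Since $t\Sigma\ge1$, its average over $|p|\le8\Sigma$ is at least $c/(t\Sigma)$ on that interval. On the other hand, (S3) and $F\le CN^4$ give $\int|u|^2|Sg_p|^2\le CF+C\delta N^2$. Averaging over $p$, and using $\delta\Sigma=o(1)$, we get
$$F\ge c\,\frac{N^2}\Sigma\,\log\big(2\min\{1/\tau,\ \Sigma/Y\}\big).\tag{8}$$
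In particular $N^2\ge c/\Sigma$, and so $Y^2\le CR^2\log(2\Sigma)$. It now suffices to bound $\Sigma$.

Suppose that $\Sigma$ is large in terms of $R$. Then $Y\le\Sigma^{1/8}$, $\;\Lambda\ge\Sigma/2$ and $N^2\Lambda^2\ge c\Sigma$. Also, (S1) for $x^2f$ and (8) give
$$\|xf\|_\kappa^2\le CNY^2F^{-1/4}+o(1)\le C\Sigma^{1/2}.$$

*An upper bound on $F$.* Let $\rho=|u|^2$. Apply (S1) to $-f''$ and integrate by parts on both sides:
$$\|f'\|_\kappa^2-\kappa-2\kappa^2\|xf\|_\kappa^2=\frac1F\int\Big(\rho|\partial u|^2+\tfrac12(\partial\rho)^2\Big)+o(1).$$
By (S3) for $f'$ and (7), $2\int\rho|\partial u|^2\le F(\|f'\|_\kappa^2+o(1))$.

For the other term we use the identity of Ozawa and Tsutsumi (1998). It is Plancherel's theorem after the substitution $(k,k')\mapsto(k-k',(k^2-k'^2)/2)$:
$$\iint_{\mathbb R^2}(\partial\rho)^2\,dx\,dt=\iint|k-k'|\,|\hat f(k)|^2|\hat f(k')|^2\,dk\,dk'\le2N^4\Lambda .$$
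Together these give
$$N^2\Lambda^2\le\|f'\|_\kappa^2\le2N^4\Lambda/F+C\Sigma^{1/2}.$$
The last term is at most $N^2\Lambda^2/2$, so $F\le8N^2/\Sigma$. This contradicts (8) when $1/\tau$ and $\Sigma^{7/8}$ both exceed an absolute constant. ∎

### 6.3 Only the Gaussian Is Stable

**Proposition 11.** *If $\tau\le\tau_0(R)$, then $|\langle h_0,f\rangle|^2\ge1-C/R$ and $F=(1+O(1/R))\,Q_0$.*

**Proof.** We will use the tests $af$, $a^*af$ and $h_0$.

*Removing the cutoff.* We have $\|\omega_*-\omega\|_2\le2\sqrt\tau$. By the Strichartz inequality $\|Sg\|_{L^8_tL^4_x}\le C\|g\|$, replacing $\omega$ by $\omega_*$ changes the integral of a product of four solutions by at most $C\sqrt\tau\prod\|g_i\|$.

The test $a^*af=\frac12(x^2-\partial^2-1)f$ needs one integration by parts first. If $J_0$ is $x$ or $-i\partial$, then $J=S_tJ_0S_{-t}$ is a real combination of these two operators. It therefore obeys
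$$J(|u|^2u)=2|u|^2Ju-u^2\overline{Ju}.$$
So $\int|u|^2\bar u\,J^2u\,dx$ is a sum of products of $u,u,Ju,Ju$ and their conjugates, where $Ju=S_tJ_0f$. By Lemma 10, we can choose $\tau_0(R)$ so that every replacement of $\omega$ by $\omega_*$ below costs at most $\kappa F$.

*The consequence of stability.* The symmetric part of $f\otimes af$ is $a_+(f\otimes f)/\sqrt2$. So (S3), (7) and Lemma 9(a) give
$$\sum p_{jn}Q_n\,j\le F\big(\|af\|_\kappa^2+C\kappa\big).$$
Integration by parts shows that
$$\operatorname{Re}\langle f,a^*af\rangle_\kappa=\|af\|_\kappa^2+(\kappa-\kappa^2)\|xf\|_\kappa^2-\kappa/2 .$$
The operator $a^*a\otimes1+1\otimes a^*a$ acts on $e_{jn}$ as $j+n$. So (S1) gives
$$\tfrac12\sum p_{jn}Q_n\,(j+n)\ge F\big(\|af\|_\kappa^2-C\kappa\big).$$
Subtracting, we obtain
$$\mathbf E\,H(s)\le C\kappa F,\qquad\text{where }H(s)=\sum p_{jn}(j-n)s^n.\tag{9}$$

*The consequence of positivity.* By Lemma 9(b),
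$$H(s)\ge\sum p_{jn}\,n(1-s)s^{n-1}\ge0.$$
For even $n\ge2$ we have $Q_n\asymp n^{-1/2}$. Also $\mathbf E[n(1-s)s^{n-1}]\ge cn^{-1/2}$, as one sees from the range $\frac12n^{-1/2}\le\theta\le n^{-1/2}$. So (9) gives
$$\sum_{j,\;n\ge2}p_{jn}Q_n\le C\kappa F.$$
When $s\le1/2$, which has probability $1/3$, we have $ns^n\le CQ_n$ for even $n$. For such $s$, therefore, $H(s)\ge\sum_jjp_{j0}-C\kappa F$. Since $H\ge0$ everywhere, (9) gives $\sum_{j\ge1}p_{j0}\le C\kappa F$.

*Conclusion.* Put $f_0=\langle h_0,f\rangle$ and $u_0=Sh_0$. We have shown that
$$\int_*|u^2-f_0^2u_0^2|^2=\sum_{(j,n)\ne(0,0)}p_{jn}Q_n\le C\kappa F .$$
Hence $F=(1+O(\kappa))Q_0|f_0|^4$. By Cauchy–Schwarz,
$$\int_*|u|^2|u_0|^2\ge(1-C/R)\,Q_0|f_0|^2 .$$
But (S3) for $h_0$ bounds the left side by $(1+C\kappa)F$. So $|f_0|^2\ge1-C/R$. Since $|f_0|\le1$, the estimate for $F$ follows. ∎

**Proof of Theorem 1.** The replacements in Sections 4 and 5 changed $w$ by $o(1)$ and $G(w)$ by a factor $1+o(1)$. By Proposition 11, $v_0$ is within $C/\sqrt R$ of $e^{i(p_0x+\varphi)}h_0$ for some $\varphi$. So after a rotation, $w$ is within $C/\sqrt R$ of the normalization of
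$$e^{-x_1^2/4-x_2^2/2}\cos(\lambda x_1+p_0x_2+\varphi).$$
The vector $(\lambda,p_0)$ has length $\lambda+o(1)$ and makes an angle $o(1)$ with $e_1$. This function is therefore within $o(1)$ of $\mathcal G$.

By Lemma 7, $G(w)=(1+o(1))c'_\lambda F$, where $c'_\lambda\asymp1$ does not depend on $w$. So all vectors satisfying the hypotheses have the same value, up to a factor $1+O(1/R)$. The inputs $b$ lie in a compact subset of $L^2$, so $G$ attains its maximum. A maximizer is $0$-stable, and its value is $\gtrsim1$ by Lemma 7 applied to a fixed Gaussian. Hence it is one of these vectors. ∎

**Proof of Theorem 3.** The Gaussian is critical exactly when $\iint\tilde\omega|u_0|^2\bar u_0\,Sh_n\,dx\,dt=0$ for all $n\ge1$. By (6), this integral equals
$$\Big(\int h_0^3h_n\,dx\Big)\int_{-\pi/2}^{\pi/2}\frac{\tilde\omega}{\omega_*}(\tan\theta)\,e^{-in\theta}\,d\theta .$$
The generating function $\int e^{2xr-r^2-2x^2}dx\propto e^{-r^2/2}$ shows that the first factor is nonzero exactly for even $n$. So the condition is that the real, integrable function $(\tilde\omega/\omega_*)(\tan\theta)$ has no nonconstant Fourier mode on an interval of length $\pi$. This holds exactly when it is constant. ∎

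## 7 Convergence Without Initialization

It remains to show that the rule spends most of its time at stable points. The argument follows the saddle-escape analyses of Ge et al. (2015) and Jin et al. (2017). Write $g(w)=\mathbf E[y_w^3b]$.

**Lemma 12.** *Let $b\in\mathbb R^d$ satisfy $\|b\|\le1$, and let $0<\delta<1/2$. Put $\rho=(\delta/d)^{C}$ for a large constant $C$. Run Algorithm 1 with $\eta=1$, $\sigma=\rho^{3/2}$, $q=\lceil\rho^{-6}\rceil$ and $T=\lceil\rho^{-5/2}\rceil$. With probability at least $1-\delta$, the iterate $w$ at a uniformly random time $s<T$ satisfies $G(w)\ge G(w^0)-\delta$ and*
$$\|g(w)-G(w)w\|\le\delta,\qquad3\,\mathbf E[y_w^2y_v^2]\le G(w)+\delta\quad\text{for all unit }v\perp w.\tag{10}$$

**Proof.** One step sends $w$ to $w+\Delta=x/\|x\|$, where $x=w+g(w)+e$ and $e$ is the sampling error plus the noise. We have $\mathbf E\|e\|^2\le2d\rho^3$.

Note that $\langle x,\Delta\rangle\ge0$ and $\langle w,\Delta\rangle=-\|\Delta\|^2/2$. Since $G$ is convex,
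$$G(w+\Delta)-G(w)\ge4\langle g(w),\Delta\rangle\ge\|\Delta\|^2-4\|e\|^2 .$$
Over $2T$ steps, the last terms have total expectation $O(d\sqrt\rho)$. By Markov's inequality, the claim about $G$ fails with probability at most $\delta/2$. Since $G\le1$, we also get $\mathbf E\sum_{i<2T}\|\Delta_i\|^2\le2$.

Let $n=\lceil C\delta^{-1}\log(1/\rho)\rceil$. Say that time $s$ *escapes* if one of the next $n$ iterates is farther than $\rho$ from $w^s$. This requires $\sum_{i<n}\|\Delta_{s+i}\|^2\ge\rho^2/n$. So a random time escapes with probability at most $2n^2\sqrt\rho\le\delta/4$. It now suffices to show that a time at which (10) fails escapes with conditional probability at least $1/2$.

Fix such a time, and put $w=w^s$. Except with probability $O(nd\rho)$, the next $n$ sampling errors have norm at most $\rho^2$ and the next $n$ noise vectors have norm at most $\rho$. Assume this. If $\|g(w)-G(w)w\|>5\rho$, the first step escapes.

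Otherwise the second condition in (10) fails. Let $v$ be the top eigenvector of $3\,\mathbf E[y_w^2bb^T]$ compressed to $w^\perp$. Its eigenvalue $\theta$ exceeds $G(w)+\delta$. Put $z_i=\langle w^{s+i},v\rangle$. While the iterates stay within $\rho$ of $w$, Taylor expansion gives
$$z_{i+1}=\alpha z_i+\frac{\langle g(w),v\rangle+\sigma\langle\xi_i,v\rangle}{1+G(w)}+O(\rho^2),\qquad\alpha=\frac{1+\theta}{1+G(w)}\ge1+\frac\delta2 .$$
So if there is no escape, $z_n$ is within $O(\alpha^{n-1}\rho^2/\delta)$ of a Gaussian variable whose standard deviation is at least $\alpha^{n-1}\sigma/2$. In that case we also have $|z_n|\le\rho\le\alpha^{n-1}\rho^2$. This has probability $O(\rho^2/\delta\sigma)=O(\sqrt\rho/\delta)$. ∎

**Proof of Theorem 2.** The input $b$ is negligible for $|x|\ge\log\lambda$, and $\hat b$ is negligible for $|\xi|\ge3\lambda$. By the sampling theorem, the pixel vector therefore represents $b$ with negligible error. Its dimension is $d=O(\lambda^2\log^2\lambda)$.

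Apply Lemma 12 to the pixel vector divided by $\lambda^3$, which corresponds to $\eta=\lambda^{-12}$, and take $\delta=\lambda^{-2A-21}$. The resulting $w$ has $G(w)\ge\lambda^{-A}$. Split any $v\in L^2$ into a multiple of $w$, a pixel vector orthogonal to $w$, and a part orthogonal to all pixels, whose response is negligible. Then (10) shows that $w$ is $O(\lambda^{-A-9})$-stable, and Theorem 1 applies.

Finally, let $w^*$ maximize $G$ over unit pixel vectors. Then $\mathbf E[y_{w^*}^3y_{w^0}]=G(w^*)\langle w^*,w^0\rangle$, so Hölder's inequality gives $G(w^0)\ge\langle w^*,w^0\rangle^4G(w^*)$. A random start has $|\langle w^*,w^0\rangle|\ge1/(\lambda\sqrt d)$ with probability $1-O(1/\lambda)$. In that case $G(w^0)\ge2\lambda^{-9}$. ∎

## Conclusions

In this model one fact settles both puzzles: the Gabor functions are the only stable states of a responsive Hebbian neuron.

The result has clear limits. It is asymptotic, and the polynomial in Theorem 2 is large. The channel is narrow and Gaussian, so the carrier frequency and the form of the profile across the stripes depend on the retina, and the filter has many more stripes than a cortical cell. The single orientation, the length and the profile along the stripes come from learning. It remains open to classify the stable states for broadband retinas, for other nonlinearities, and for populations of competing neurons.
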